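# Hypergraph Optimization Problems with Integer Weights: How Linear is the Objective Function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pekeč showed that a local, normalized, complete and separable objective function is linear if optimal solutions do not depend on the unit in which real weights are measured. We ask what remains of this theorem when invariance is required only for integer weights between $0$ and $M$. We fix the number $n\ge3$ of elements and assume that one unit of weight is worth between zero and one unit of the objective. The worst-case loss from replacing the objective function by the best linear one is then of order $M$. If the objective function is also monotone, the loss on weights below $M$ is $O((\log M)^{9/2})$. This cannot be improved to a constant: we construct a smooth monotone objective function for which every linear one loses $\Omega(\log M\log\log M/\log\log\log M)$.

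## 1 Introduction

A **hypergraph optimization problem** has the form

$$\max\{f_S(\mathbf w):S\in\mathcal H\},\tag{1}$$

where $\mathcal H$ is a nonempty collection of proper subsets of $[n]=\{1,\dots,n\}$ and $\mathbf w\in\mathbf R^n$ is a vector of weights. The objective function $P$ is the family of all the functions $f_S:\mathbf R^n\to\mathbf R$. It is **linear** if there are constants $C_{S,i}$ with

$$f_S(\mathbf w)=\sum_{i\in S}C_{S,i}w_i.\tag{2}$$

Throughout, $n\ge3$ and logarithms are natural.

Pekeč [7] derived linearity from the following modeling assumptions.

**Locality (L).** The value $f_S(\mathbf w)$ depends only on the weights $w_i$, $i\in S$.

**Normality (N).** $f_{\{i\}}(\mathbf w)=w_i$ for all $i$.

**Completeness (C).** $f_S$ is onto $\mathbf R$ whenever $S\neq\emptyset$.

**Separability (S).** Each $\partial f_S/\partial w_i$ is a $C^1$ function of $w_i$ alone.

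His theorem says that such an objective function is linear exactly when, for every $\mathcal H$, every $\mathbf w\in\mathbf R^n$ and every $\lambda>0$, the weights $\mathbf w$ and $\lambda\mathbf w$ give the same optimal solutions. In the language of measurement theory, optimality has to be meaningful for ratio scales (see Roberts [8]).

In combinatorial optimization the weights are usually integers of bounded size. A model that is used only on such data has to respect a change of unit only when both the old and the new weights are admissible inputs. This suggests a weaker requirement.

**Invariance under Linear Scaling up to $M$ (ILS$_M$).** For every $\mathcal H$ and every $\lambda>0$, if $\mathbf w$ and $\lambda\mathbf w$ both belong to $\{0,1,\dots,M\}^n$, then they give the same optimal solutions of (1).

Does this still force the objective function to be linear, or at least linear up to rounding?

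The question needs a bound on the values of $f_S$, since a value that exceeds all its competitors can be increased freely. Write $\mathbf e_i$ for the $i$-th unit vector. We always assume the first of the next two properties, and sometimes the second. The sum and the average of the weights in $S$ have both.

**Unit bound (U).** $f_S(\mathbf 0)=0$ and $0\le f_S(\mathbf e_i)\le1$ for all $S$ and all $i\in S$.

**Monotonicity (Mon).** Every $f_S$ is nondecreasing in each weight.

We call $P$ **$M$-admissible** if it satisfies **(L)**, **(N)**, **(C)**, **(S)**, **(U)** and **(ILS$_M$)**.

We measure nonlinearity by its effect on decisions. Suppose that a linear objective function $Q$, with arbitrary real coefficients, is optimized in place of $P$. For a positive integer $W$, let

$$\operatorname{loss}_W(P)=\inf_Q\ \max_{\mathcal H,\mathbf w,S}\Big(\max_{T\in\mathcal H}f_T(\mathbf w)-f_S(\mathbf w)\Big).$$

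Here $\mathcal H$ ranges over all hypergraphs, $\mathbf w$ over $\{0,\dots,W\}^n$, and $S$ over the $Q$-optimal members of $\mathcal H$. If some $Q$ is within $E$ of every $f_S$ on these weights, then $\operatorname{loss}_W(P)\le2E$.

For a positive rational $\rho=\prod_pp^{e_p}$, put $A(\rho)=\sum_pp|e_p|$, and put $A(0)=0$. For a positive integer $m$ this is the sum of its prime factors with multiplicity [1], so $A(m)\le m$.

Without monotonicity, the answer depends on the prime factors of the weights.

**Theorem 1** *Let $1\le W\le M$.*

*(a) If $P$ is $M$-admissible, then there are constants $C_{S,i}$ such that, for all $S$ and all $\mathbf w\in\{0,\dots,M\}^n$,*

$$\Big|f_S(\mathbf w)-\sum_{i\in S}C_{S,i}w_i\Big|\le\sum_{i\in S}\Big(1+\frac{4w_iA(w_i)}M\Big).$$

*In particular, $\operatorname{loss}_W(P)\le2n(1+4W^2/M)$.*

*(b) Some $M$-admissible $P$ has $\operatorname{loss}_W(P)\ge W^2/(32M)-1$.*

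Our main results concern monotone objective functions. The first shows that the loss is unbounded even when all rates of change are nearly constant. Put

$$\Psi(M)=\frac{\log M\,\log\log M}{\log\log\log M}.$$

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $M$ and all $1\le W\le M$, there is an $M$-admissible $P$ such that every $f_S$ is $C^\infty$,*

$$\Big|\frac{\partial f_S}{\partial w_i}-1\Big|\le\frac3{\sqrt M}\quad\text{on }\mathbf R^n\text{ for all }i\in S,$$

*and*

$$\operatorname{loss}_W(P)\ge c\,\frac WM\,\Psi(M)-2.$$

The second shows that this is sharp up to a power of $\log M$.

**Theorem 3** *There is an absolute constant $c'$ with the following property. If $M\ge2$ and $P$ is $M$-admissible and satisfies* **(Mon)**, *then there are constants $C_{S,i}$ such that, for all $S$ and all $\mathbf w\in\{0,\dots,M-1\}^n$,*

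$$\Big|f_S(\mathbf w)-\sum_{i\in S}C_{S,i}w_i\Big|\le\sum_{i\in S}\Big(1+c'\,\frac{w_i}M(\log M)^{9/2}\Big).$$

*In particular, $\operatorname{loss}_W(P)\le2n\big(1+c'(W/M)(\log M)^{9/2}\big)$ for $W<M$.*

For fixed $n$, the theorems say how far invariance must extend if the loss on weights up to $W$ is to stay bounded as $W$ grows. In general, $M$ of order $W^2$ is necessary and sufficient. For monotone objective functions, $M=\lceil W(\log W)^{9/2}\rceil$ suffices and $M=o(W\Psi(W))$ does not.

**Remark.** The closest earlier result is the theorem of [7], and we know of no version of it for bounded integer weights. Theorem 3 is in the spirit of Erdős's theorem that a monotone additive arithmetic function is a multiple of the logarithm [5]. Graham, Lin and Lin [6] characterized the finite sequences of the form $\lfloor\alpha m\rfloor$ by additive inequalities, whereas our hypothesis relates only an integer and its multiples.

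## 2 Proofs of the Theorems

We begin by reducing the problem to one variable. Call $g:\{0,\dots,M\}\to\mathbf R$ **$M$-invariant** if $0\le g(m)\le m$ for all $m$ and

$$\operatorname{sgn}\big(g(km)-kj\big)=\operatorname{sgn}\big(g(m)-j\big)\tag{3}$$

for all integers $j$ and all positive integers $k,m$ with $km\le M$. For such a $g$ we write $u(m)=g(m)/m\in[0,1]$. Taking $j=\lfloor g(m)\rfloor$ and $j=\lfloor g(m)\rfloor+1$ in (3) gives

$$|u(km)-u(m)|\le1/m\qquad(km\le M).\tag{4}$$

Examples will be built from an $M$-invariant function $h$. Fix a $C^\infty$ function $\beta$ supported in $(0,1)$, with $0\le\beta\le2$ and integral $1$. Extend $h$ to $\mathbf R$ by

$$h(x)=\int_0^x\sum_{m=0}^{M-1}\big(h(m+1)-h(m)\big)\beta(t-m)\,dt.\tag{5}$$

Define $P_h$ by $f_S(\mathbf w)=\sum_{i\in S}w_i-h(w_1)$ if $1\in S$ and $|S|\ge2$, and by $f_S(\mathbf w)=\sum_{i\in S}w_i$ otherwise.

**Proposition 4** *(a) If $P$ is $M$-admissible, then $f_S(\mathbf w)=\sum_{i\in S}g_{S,i}(w_i)$, where each $g_{S,i}(x)=f_S(x\mathbf e_i)$ is $M$-invariant on $\{0,\dots,M\}$.*

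*(b) If $h$ is $M$-invariant, then $P_h$ is $M$-admissible.*

**Proof:** (a) The decomposition follows from **(L)**, **(S)** and $f_S(\mathbf 0)=0$. Let $g=g_{S,i}$ and choose $t\notin S$. Apply **(ILS$_M$)** to $\mathcal H=\{S,\{t\}\}$, $\mathbf w=m\mathbf e_i+j\mathbf e_t$ and $\lambda=k$. By **(L)** and **(N)**, this gives (3) for $0\le j\le m$. The cases $m=1$ and $j\in\{0,1\}$, together with **(U)**, give $0\le g(k)\le k$ for all $k\le M$. Hence (3) also holds for $j<0$ and for $j>m$.

(b) Only **(ILS$_M$)** is not immediate. Two proportional nonzero integer vectors are positive integer multiples of one integer vector $\mathbf v$. It therefore suffices to show that $f_S-f_T$ has the same sign at $\mathbf v$ and at $k\mathbf v\in\{0,\dots,M\}^n$. This difference is a linear form with integer coefficients plus $\sigma h(w_1)$, where $\sigma\in\{0,\pm1\}$. If $\sigma=0$ or $v_1=0$ the claim is clear. Otherwise it is (3). ∎

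We proceed as follows. For the lower bounds we construct invariant functions whose slope $h(m)/m$ varies, and the next lemma converts this variation into a loss. For the upper bounds we use (4) to move from one weight to another while keeping the slope nearly constant.

**Lemma 5** *Let $h$ be $M$-invariant and $W\le M$. Suppose that the integers $m,m'\in[W/2,W]$ satisfy $h(m)/m-h(m')/m'\ge\Delta/W$. Then $\operatorname{loss}_W(P_h)\ge\Delta/4-1$.*

**Proof:** We may assume $\Delta>0$, and necessarily $\Delta\le W$. Put $g(x)=x-h(x)$, and let $\theta\in[0,1]$ be the midpoint of $g(m)/m$ and $g(m')/m'$. Then

$$\theta m-g(m)\ge\Delta/4,\qquad g(m')-\theta m'\ge\Delta/4.$$

Take $\mathcal H=\{\{1,2\},\{3\}\}$ and $\mathbf w=x\mathbf e_1+y\mathbf e_3$. The objective function $P_h$ compares $g(x)$ with $y$. A linear $Q$ compares $ax$ with $by$, for some constants $a,b$.

- If $b\le0$, take $(x,y)=(0,W)$. Then $\{1,2\}$ is $Q$-optimal and loses $W$.
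- If $b>0$ and $a/b\ge\theta$, take $(x,y)=(m,\lfloor\theta m\rfloor)$. Then $\{1,2\}$ is $Q$-optimal and loses at least $\Delta/4-1$.
- If $b>0$ and $a/b<\theta$, take $(x,y)=(m',\lceil\theta m'\rceil)$. Then $\{3\}$ is $Q$-optimal and loses at least $\Delta/4-1$. ∎

**Proof of Theorem 1:** (a) Let $g$ be $M$-invariant and let $J=(M/2,M]$. Every positive integer $m\le M$ has a unique multiple $m_0=2^jm$ in $J$, and $|u(m_0)-u(m)|\le1/m$.

If an odd prime $p$ divides $m_0$, put $d=m_0/p$ and let $m_1\in J$ be $d$ times a power of two. By (4),

$$|u(m_1)-u(m_0)|\le2/d\le4p/M.$$

Removing the odd prime factors one at a time, we arrive at the unique power of two in $J$. Let $C$ be the value of $u$ there. Then $|u(m)-C|\le1/m+4A(m)/M$. Multiply by $m$ and use Proposition 4(a).

(b) Let $p^+(m)$ be the largest prime factor of $m$, with $p^+(1)=1$. Define $h(0)=0$ and

$$h(m)=\frac{m\,p^+(m)}{2M}.$$

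Let $km\le M$. If $p^+(km)=p^+(m)$, then $h(km)=kh(m)$. Otherwise $p^+(m)<p^+(km)\le k$, and so $0<h(m)<h(km)/k\le1/2$. In both cases (3) holds, so $h$ is $M$-invariant.

The claim is trivial for $W<8$. For $W\ge8$, choose a prime $m$ and a power of two $m'$ in $(W/2,W]$. Then

$$\frac{h(m)}m-\frac{h(m')}{m'}=\frac{m-2}{2M}\ge\frac W{8M}.$$

Apply Lemma 5 with $\Delta=W^2/(8M)$. ∎

For Theorem 2 we raise the graph of $h$ at one point and keep track of all the other points at which it is forced to rise. Let $\mathcal R_D$ be the set of products of at most $D$ factors $y/(y-1)$, where $y\in\{2,\dots,D\}$. Repetitions and the empty product are allowed.

**Lemma 6** *Let $\tau,D,W,M$ be positive integers with $W\le M$. Suppose that $\eta=\tau D/M\le1/8$ and $y_0=\lfloor DW/M\rfloor\ge1$. Suppose also that some integer in $[W/2,W]$ is not of the form*

$$y\,\rho\,\frac W{y_0}\,e^{\theta},\qquad y\in\{1,\dots,D\},\quad\rho\in\mathcal R_D,\quad|\theta|\le2\eta.\tag{6}$$

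*Then there is an $M$-invariant $h$ with $|h(m+1)-h(m)|\le1/\tau$ for $0\le m<M$ and*

$$\operatorname{loss}_W(P_h)\ge\frac{DW}{8M}-2.$$

**Proof:** Consider integer pairs $(m,y)$ with $1\le m\le M$ and $y\ge1$. Let $\mathcal L$ be the set of pairs that can be reached from $(W,y_0)$ by two kinds of moves:

- a *scaling* replaces $(m,y)$ by another pair with the same ratio $m/y$;
- a *step* replaces $(m,y)$, where $y\ge2$, by $(m',y-1)$ with $|m'-m|\le\tau$.

The ratio $r=m/y$ starts at $r_0=W/y_0\ge M/D$. Suppose that $r\ge M/D$ before a step. Then $|m'/m-1|\le\tau/m\le\eta/y$, so the step changes $\log r$ by

$$\log\frac y{y-1}+\xi,\qquad|\xi|\le\frac{2\eta}y\le\frac1{4y}.\tag{7}$$

This change is at least $3/(4y)$. By induction, $r$ never decreases. In particular $y\le mD/M\le D$ throughout $\mathcal L$.

Suppose that $(m,y)\in\mathcal L$ and $m/y\le2r_0$. Let $y_1,\dots,y_s$ be the heights from which steps were taken on the way to $(m,y)$. By (7),

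$$\sum_i1/y_i\le\tfrac43\log2<1.$$

Hence $s\le D$, and the terms $\xi$ add up to at most $2\eta$ in absolute value. Thus $m$ is of the form (6).

Let $Y(m)$ be the largest $y$ with $(m,y)\in\mathcal L$, and let $Y(m)=0$ if there is none. Steps with $m'=m$ show that, for $y\ge1$, we have $(m,y)\in\mathcal L$ exactly when $y\le Y(m)$. General steps show that $Y(x)\le Y(m)+\lceil|x-m|/\tau\rceil$. Define $h(0)=0$ and

$$h(m)=\frac1{2\tau}+\max_{1\le x\le M}\Big(Y(x)-\frac{|x-m|}\tau\Big)\qquad(1\le m\le M).$$

Since $\lceil d/\tau\rceil-d/\tau\le1-1/\tau$ for integers $d$, we obtain

$$Y(m)<h(m)<Y(m)+1\le m.$$

So $h(m)$ is positive and is not an integer. For an integer $j\ge1$, we have $h(m)>j$ exactly when $(m,j)\in\mathcal L$. As $\mathcal L$ is closed under scalings, $h$ is $M$-invariant.

The increments of $h$ on $\{1,\dots,M\}$ are at most $1/\tau$ in absolute value. Moreover, $Y(1)=0$, and $Y(x)\le x/(8\tau)\le(x-1)/\tau$ for $x\ge2$. Hence $h(1)=1/(2\tau)$, which bounds the remaining increment.

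Finally, let $m\in[W/2,W]$ be an integer not of the form (6). Then $Y(m)<m/(2r_0)$, and therefore

$$\frac{h(m)}m<\frac{y_0/2+2}W,\qquad\frac{h(W)}W>\frac{y_0}W.$$

Lemma 5 gives $\operatorname{loss}_W(P_h)\ge y_0/8-3/2\ge DW/(8M)-2$. ∎

**Proof of Theorem 2:** Put $\tau=\lfloor\sqrt M\rfloor$ and $D=\lfloor c_1\Psi(M)\rfloor$, where $c_1>0$ is a small absolute constant. For large $M$ we have $\eta\le1/8$. We prove the theorem with $c=c_1/16$, so it suffices to obtain a loss of at least $DW/(8M)-2$. If $W<M/D$, this number is negative and the ordinary sum will do. Assume $W\ge M/D$.

Each $\rho\in\mathcal R_D$ equals $\prod_{p\le D}p^{e_p}$ with $\sum_p|e_p|\le E=\lfloor2D\log_2D\rfloor$. Let $\pi$ be the number of primes up to $D$, which has order $D/\log D$. Then

$$|\mathcal R_D|\le2^\pi\binom{E+\pi}\pi\le\Big(2e\Big(\frac E\pi+1\Big)\Big)^\pi=\exp O\Big(\frac{D\log\log D}{\log D}\Big).$$

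If $c_1$ is small enough and $M$ is large, this is at most $M^{1/4}$.

For fixed $y$ and $\rho$, two integers in $[1,M]$ of the form (6) differ by at most $4\eta M=4\tau D$. So the number of integers in $[1,M]$ of that form is at most

$$D\,|\mathcal R_D|\,(4\tau D+1)\le5D^2M^{3/4}<\frac M{2D}\le\frac W2.$$

The interval $[W/2,W]$ contains at least $W/2$ integers, so Lemma 6 applies. By (5), the resulting function satisfies $|h'|\le2/\tau\le3/\sqrt M$. Proposition 4(b) completes the proof. ∎

For Theorem 3 we must approximate an arbitrary change of unit, to within $1/M$, by a rational $\rho$ with $A(\rho)$ small. We use the case $|F(0)|=1$ of a theorem of Borwein, Erdélyi and Kós.

**Lemma 7 ([4, Theorem 5.1])** *There is an absolute constant $c_0>0$ with the following property. Let $F$ be a polynomial with $|F(0)|=1$ and $|F(z)|\le1/(1-|z|)$ for $|z|<1$. Then $\max_{[1-\delta,1]}|F|\ge e^{-c_0/\delta}$ for every $\delta\in(0,1]$.*

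We also need an extrapolation formula with bounded coefficients. Its nodes are a variant of those in Špalek's dual polynomial for OR [10].

**Lemma 8** *For every integer $d\ge1$ there is a real polynomial $q_d$ of degree at most $2d^2$ such that $q_d(0)=1$, the absolute values of its coefficients sum to at most $9$, and $|q_d(e^{-t})|\le(2dt)^d$ for all $t\ge0$.*

**Proof:** Put $\nu_0=1$ and $\nu_i=2i^2$ for $1\le i<d$. Define

$$q_d(z)=1-\sum_{i=0}^{d-1}\gamma_iz^{\nu_i},\qquad\gamma_i=\prod_{j\ne i}\frac{\nu_j}{\nu_j-\nu_i}.$$

Then $q_d(e^{-t})$ is the error at $y=0$ of Lagrange interpolation of $y\mapsto e^{-ty}$ at the nodes $\nu_i$. The remainder formula bounds it by $t^d\prod_i\nu_i/d!\le(2dt)^d$.

We have $0<\gamma_0\le2\prod_{j\ge2}(1-j^{-2})^{-1}=4$. For $i\ge1$,

$$|\gamma_i|=\frac1{2i^2-1}\cdot\frac{2\,((d-1)!)^2}{(d-1-i)!\,(d-1+i)!}\le\frac2{i^2}.$$

Hence $\sum_i|\gamma_i|\le8$. ∎

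The next lemma produces signed sums of logarithms of every prescribed order of magnitude in a wide range. It starts with the usual pigeonhole argument for the Prouhet–Tarry–Escott problem, applied to polynomials that satisfy the Salem–Zygmund bound [9]. Lemmas 7 and 8 then ensure that no order of magnitude is skipped.

**Lemma 9** *There are absolute constants $K\ge1$ and $s_0\ge2$ such that the following holds for every integer $s\ge s_0$. There is a polynomial $a(z)=\sum_ja_jz^j$ of degree less than $s^2$, with $a_j\in\{0,\pm1\}$, such that:*

*(i) $|a(z)|\le Ks\sqrt{\log s}$ for $|z|=1$;*

*(ii) for every $\delta\in[e^{-2s},e^{-s}]$ there is a positive integer $x\le Ks^2$ at which $\Lambda(x)=\sum_ja_j\log(x+j)$ satisfies $\delta/K\le|\Lambda(x)|\le\delta$.*

**Proof:** Fix the absolute constants

$$\kappa=\frac1{4(3c_0+13)^2},\qquad R=e^{30/\kappa},\qquad\omega=\lceil40/\kappa\rceil.$$

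Put $L=\lceil\kappa s^2\rceil$. All estimates below are for sufficiently large $s$.

*Step 1: the choice of $a$.* At least half of the vectors $\sigma\in\{\pm1\}^L$ satisfy

$$\max_{|z|=1}\Big|\sum_{j<L}\sigma_jz^j\Big|\le5\sqrt{L\log L}.\tag{8}$$

Indeed, by Hoeffding's inequality, the real or imaginary part at a given $z$ exceeds $3\sqrt{L\log L}$ in absolute value with probability at most $2L^{-9/2}$. Take a union bound over the $L^2$-th roots of unity. Passing from any point of the circle to the nearest root changes the value by at most $2$.

Let $k=\lceil\kappa s/10\rceil$, and define $\mu_r(\sigma)=\sum_j\sigma_j(j/L)^r\in[-L,L]$, with $0^0=1$. Cover the possible vectors $(\mu_0,\dots,\mu_k)$ by cubes of side $e^{-2s}$. The number of cubes needed is at most

$$(2Le^{2s}+1)^{k+1}\le e^{3s(k+1)}<2^{L-1}.$$

So two distinct vectors $\sigma,\sigma'$ satisfying (8) fall in the same cube. Put $a_j=(\sigma_j-\sigma_j')/2$. Then $a\ne0$, the bound (8) holds for $a$, and $|\mu_r(a)|\le e^{-2s}/2$ for $r\le k$. Since $\mu_0(a)$ is an integer, $a(1)=\mu_0(a)=0$.

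For $x\ge RL$, expanding $\log(1+j/x)$ gives

$$|\Lambda(x)|\le\sum_{r\ge1}|\mu_r(a)|R^{-r}\le\tfrac12e^{-2s}+LR^{-k}<e^{-2s},\tag{9}$$

because $R^{-k}\le e^{-3s}$.

Since $a(1)=0$, Frullani's integral shows that, for $x>0$ and every polynomial $q=\sum_jq_jz^j$,

$$\sum_jq_j\Lambda(x+j)=-\int_0^\infty e^{-xt}q(e^{-t})\,a(e^{-t})\,\frac{dt}t.\tag{10}$$

*Step 2: $\Lambda$ is not too small near $L$.* Taking $q=a$ and $x=L$ in (10), we get

$$L\max_{0\le j<L}|\Lambda(L+j)|\ge\int_0^1\frac{z^{L-1}a(z)^2}{\log(1/z)}\,dz.$$

Write $a(z)=z^vF(z)$ with $|F(0)|=1$. By Lemma 7, $|F|\ge\zeta=e^{-c_0\sqrt L}$ at some point of $[1-L^{-1/2},1]$. Since $|F'|\le L^2$ on $[0,1]$, we have $|F|\ge\zeta/2$ on a subinterval of $[1-2L^{-1/2},1]$ of length $\zeta/(2L^2)$. On this subinterval, $z^{L-1+2v}\ge e^{-12\sqrt L}$ and $\log(1/z)\le1$. Therefore

$$\max_{0\le j<L}|\Lambda(L+j)|\ge\frac{\zeta^3e^{-12\sqrt L}}{8L^3}\ge e^{-(3c_0+13)\sqrt L}>e^{-s}.\tag{11}$$

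*Step 3: $\Lambda$ cannot drop abruptly.* Let $d=\lceil3s/\omega\rceil$ and $q=(q_d)^\omega$, with $q_d$ as in Lemma 8. The constant term of $q$ is $1$, and the absolute values of its coefficients sum to at most $9^\omega$. By the choice of $\omega$,

$$\deg q\le2\omega d^2\le L-1.$$

For $x\ge L$ and $t\ge0$,

$$e^{-(x-1)t}|q(e^{-t})|\le e^{-(L-1)t}(2dt)^{\omega d}\le e^{-\omega d}\Big(\frac{2\omega d^2}{L-1}\Big)^{\omega d}\le e^{-3s},$$

since the second expression is largest at $t=\omega d/(L-1)$. Also $|a(e^{-t})|\le L^2t$, because $a(1)=0$. So (10) gives

$$\Big|\sum_jq_j\Lambda(x+j)\Big|\le L^2e^{-3s}\le\tfrac12e^{-2s}\qquad(x\ge L).\tag{12}$$

Now let $\delta\in[e^{-2s},e^{-s}]$. By (9) and (11), there is a largest integer $x\ge L$ with $|\Lambda(x)|>\delta$, and $x<RL$. By (12), some $j$ with $1\le j<L$ has $|\Lambda(x+j)|\ge\delta/(2\cdot9^\omega)$. By the maximality of $x$, also $|\Lambda(x+j)|\le\delta$. Since $L\le s^2$, both (i) and (ii) hold with $K=\max(2\cdot9^\omega,R+1)$. ∎

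**Lemma 10** *For every $\alpha\in[-1,1]$ and $M\ge2$ there is a positive rational $\rho$ with*

$$|\alpha-\log\rho|\le1/M,\qquad A(\rho)=O\big((\log M)^{9/2}\big).$$

*The implied constant is absolute.*

**Proof:** We first show that if $s\ge s_0$ and $|\alpha|\le e^{-s}$, then $\alpha$ is within $e^{-2s}$ of some $\log\rho$ with $A(\rho)=O(s^{9/2})$.

Take $a$ and $\Lambda$ from Lemma 9. For $i=s+1,\dots,2s$, choose $x_i\le Ks^2$ with $e^{-i}/K\le|\Lambda(x_i)|\le e^{-i}$. Subtract integer multiples $t_i\Lambda(x_i)$ from $\alpha$ in turn, each time leaving a remainder of absolute value at most $e^{-i}$. This can be done with $|t_i|\le eK$.

A given integer equals $x_i$ for at most $1+\log K$ indices $i$. Hence the squares of the coefficients of $t(z)=\sum_it_iz^{x_i}$ sum to $O(s)$. Write $t(z)a(z)=\sum_xb_xz^x$ and put $\rho=\prod_xx^{b_x}$. Then $\log\rho=\sum_it_i\Lambda(x_i)$, and $b_x=0$ unless $1\le x\le X=(K+1)s^2$. By Parseval's identity and Lemma 9(i),

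$$\sum_xb_x^2=O(s^3\log s).$$

For $x\le X$, all prime factors of $x$ except one copy of the largest are at most $\sqrt X$. So $A(x)\le p^+(x)+\sqrt X\log_2X$, and

$$\sum_{x\le X}A(x)^2\le2\sum_{p\le X}p^2\,\frac Xp+O(X^2\log^2X)=O\Big(\frac{X^3}{\log X}\Big)=O\Big(\frac{s^6}{\log s}\Big).$$

The Cauchy–Schwarz inequality now gives $A(\rho)\le\sum_x|b_x|A(x)=O(s^{9/2})$, as claimed.

For a general $\alpha\in[-1,1]$, we may take $s_0$ to be an integer. First subtract an integer multiple of $\log(1+1/\lceil e^{s_0}\rceil)$, leaving a remainder of absolute value at most $e^{-s_0}$. This contributes $O(1)$ to $A(\rho)$. Then apply the claim with $s=s_0,2s_0,4s_0,\dots$ for as long as $s<\log M$. The contributions are bounded by a geometric series with sum $O((\log M)^{9/2})$. ∎

**Proof of Theorem 3:** Let $g$ be nondecreasing and $M$-invariant. Let $B\ge1$, with $B=O((\log M)^{9/2})$, be a bound for $A(\rho)$ in Lemma 10. By Proposition 4(a), it suffices to find $C$ with

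$$|g(m)-Cm|\le1+154\,Bm/M\qquad(0\le m<M).\tag{13}$$

If $M<100B$, take $C=0$. So assume $M\ge100B$. Since $g$ is nondecreasing and $0\le u\le1$,

$$u(m')\ge u(m)-\log(m'/m)\qquad(1\le m\le m'\le M).\tag{14}$$

Let $I$ be the set of integers in $(M/4,M/2]$.

*Claim.* Let $m\in I$, let $p\le M/8$ be prime, and let $\sigma=\pm1$. Then there is $m'\in I$ such that

$$m'=2^jp^\sigma m\,e^\delta\ \text{ with }\ j\in\mathbf Z,\ \ 0\le\delta\le\frac{16p}M,\qquad\text{and}\qquad u(m')\ge u(m)-\frac{48p}M.$$

If $\sigma=-1$, put $q=p$ and $r=1$. If $\sigma=1$, let $q$ be the power of two in $[2p,4p)$ and put $r=p$. Let $d=\lceil m/q\rceil$. In both cases $m\le qd<m+q\le M$ and $rd\le M/2$. Let $m'\in I$ be $rd$ times a power of two.

Then $m'$ has the stated form, with $\delta=\log(qd/m)\le q/m\le16p/M$. By (14), $u(qd)\ge u(m)-q/m$. Both $qd$ and $m'$ are multiples of $d$, so (4) gives $u(m')\ge u(qd)-2/d\ge u(qd)-2q/m$. This proves the claim.

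Now let $m_1,m_2\in I$. Apply Lemma 10 to

$$\alpha=\log\frac{m_2}{m_1}-\frac{16B+1}M\in[-1,1].$$

Starting at $m_1$, apply the claim once for each prime factor of the numerator and of the denominator of $\rho$, counted with multiplicity. These primes sum to at most $B$. We arrive at some $m\in I$ with

$$u(m)\ge u(m_1)-\frac{48B}M,\qquad m=2^jm_2e^{-\theta},\quad j\in\mathbf Z,\quad0\le\theta\le\frac{18B}M.$$

As $\theta<\log2$, the number $m^*=2m_2e^{-\theta}$ lies in $(M/4,M]$. Hence $m^*$ is either $m$ or $2m$. Pass from $m$ to $m^*$ by (4), from $m^*$ to $2m_2$ by (14), and from $2m_2$ to $m_2$ by (4). This gives

$$u(m_2)\ge u(m)-\frac4M-\theta-\frac4M\ge u(m_1)-\frac{74B}M.$$

Since $m_1$ and $m_2$ were arbitrary, $u$ varies by at most $74B/M$ on $I$. Let $C$ be any value of $u$ on $I$.

If $1\le m\le M/2$, then $m$ has a multiple in $I$, and (4) gives $|g(m)-Cm|\le1+74Bm/M$. If $M/2<m\le M$ and $m$ is even, then $m/2\in I$, and (4) gives $|g(m)-Cm|\le2+74B$. If $M/2<m<M$ and $m$ is odd, then $g(m-1)\le g(m)\le g(m+1)$ gives $|g(m)-Cm|\le3+74B$. In the last two cases the bound is at most $77B\le154Bm/M$. This proves (13). ∎

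## 3 Discussion

On bounded integer data, the characterization in [7] survives only approximately, and smoothness does not help. The upper bounds use neither completeness nor differentiability, only the fact that $f_S$ is a sum of functions of single weights. The examples, on the other hand, are $C^\infty$. It is monotonicity that reduces the loss from order $M$ to a power of $\log M$.

The examples do not depend on the exclusion of negative weights. The extension (5) vanishes on the negative half-line, so the proof of Proposition 4(b) also gives invariance on $\{-M,\dots,M\}^n$.

The exclusion of the weight $M$ in Theorem 3 is necessary. For prime $M$, the function with $g(m)=m/(2M)$ for $m<M$ and $g(M)=M-1$ is increasing and $M$-invariant.

Lemma 10 is related to results on gaps between divisors of factorials [2] and on small signed harmonic sums [3]. The bounds in those papers have the form $\exp(-c\log^2y)$ when integers up to $y$ are used. In our setting, where exponents may repeat and have either sign, Lemma 10 achieves accuracy $\exp(-cB^{2/9})$ with $A(\rho)\le B$.

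We have determined neither the dependence of the loss on $n$ nor the exact power of $\log M$ in the monotone case, which we place between $1$ and $9/2$. Lowering the upper exponent has a Diophantine consequence. Write $\|\cdot\|$ for the distance to the nearest integer. Suppose that $t\ge2$, that $D\ge2$ is an integer, and that

$$\|t\log y\|\le\frac1{20D}\qquad(y=1,\dots,D).\tag{15}$$

In Lemma 6 take $\tau=2$ and $W=M=\lceil100tD\rceil$. Every $m$ of the form (6) then satisfies

$$\|t\log(m/M)\|\le\frac{2D+2}{20D}+\frac1{25}<\frac14.$$

As $m$ runs through the integers in $[M/2,M]$, the quantity $t\log(m/M)$ crosses an interval of length greater than $1$ in steps of at most $1/100$. So some such $m$ is not of the form (6). Lemma 6 therefore yields a monotone $M$-admissible objective function with loss at least $D/8-2$. Its increments are bounded, so lowering the weights $M$ to $M-1$ changes its values by a bounded amount.

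Consequently, Theorem 3 with an exponent $a$ in place of $9/2$ would imply that (15) forces $D=O((\log t)^a)$. We do not know how to prove this for any $a<2$.
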